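\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{proposition}{\underline{Proposition}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of the Convergence Bound for Over-the-Air FL with Compression and Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated learning (\emph{AirFL}) has to fit model updates into a channel of limited power and bandwidth. The AirFL-Clip-Comp protocol of Wen, Xing and Simeone does so by combining norm clipping, Top-$k$ sparsification and linear compression. Their main theorem bounds the average squared gradient norm for smooth non-convex objectives, by a descent analysis that tracks the error memory, the local drift and the clipping factors. In this paper, we first prove the theorem, with all its constants, in two lines of inequalities and with no lemmas. The assumed bound $G$ on the stochastic gradients makes the left-hand side at most $G^2$, while the right-hand side is at least $8\sqrt2\,G^2$. The theorem therefore holds for every sequence of iterates, and does not by itself certify any progress in learning. Second, as an independent complement, we show that a short descent argument, under the usual conditional form of the assumptions, gives a bound that is termwise at least as strong. Its error floor vanishes at high power, and is exact in the worst case when there is no compression.
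\end{abstract}

\section{Introduction}

In federated learning (FL), devices train a common model by sending updates, rather than data, to a server \cite{mcmahan}. On a wireless uplink, the sum of the updates can be formed by the channel itself if the devices transmit analog signals at the same time \cite{yang}. In the resulting \emph{AirFL} protocols, bandwidth can be saved by sparsification and linear projection \cite{amiri}, and power can be controlled by norm clipping \cite{cao}.

Wen, Xing and Simeone combined these mechanisms into \emph{AirFL-Clip-Comp}, and gave a convergence bound for smooth non-convex objectives \cite[Theorem 4.1]{wen}. Their proof, which is published as a sketch, starts from a one-round descent inequality. It then uses the Top-$k$ contraction, the memory bound \cite[Lemma 4]{basu}, the drift bound \cite[Lemma 3]{reddi}, and a decoupling of the updates from their random clipping factors. We know of no other proof of this theorem. Among related works, a similar decoupling was used for clipped federated averaging in \cite{zhang}. The bias caused by clipping was exhibited in \cite{chen}, and its order under bounded variance was determined in \cite{koloskova}. Bounds without an error floor were later obtained for different AirFL protocols, e.g., in \cite{mem,jang}.

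This paper makes the following contributions.
\begin{itemize}
\item First, we prove \cite[Theorem 4.1]{wen} in full without any of the tools listed above. We combine the standard fact that unbiased stochastic gradients of norm at most $G$ force $\|\nabla f\|\le G$ with the observation that one term of the bound always exceeds $G^2$. To our knowledge, this observation has not been recorded before.
\item Second, since this proof shows that the bound is weaker than its own hypothesis, we give a refined bound of the same form with a smaller error floor. The first result does not rely on the second.
\end{itemize}

Sec.~II and Sec.~III recall the system and the protocol. Sec.~IV contains the theorem with its complete proof, followed by the refined bound. Sec.~V tests the refined floor on an example, and Sec.~VI concludes.

\section{System Model}

We adopt the setting and the notation of \cite{wen}, with one server and $R$ devices indexed by $i\in[R]=\{1,\ldots,R\}$. All vector norms are Euclidean.

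\subsection{Learning Protocol}

Device $i$ has an empirical loss $f_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $f=\frac1R\sum_{i=1}^R f_i$, which is bounded below by $f^*$. In round $t\in\{0,\ldots,T-1\}$, device $i$ starts from the global model, $\bth_i^{(t,0)}=\bth^{(t)}$, and takes $Q\ge1$ stochastic gradient descent (SGD) steps
\begin{equation}\label{eq:local}
\bth_i^{(t,q+1)}=\bth_i^{(t,q)}-\eta^{(t)}\hat\nabla f_i(\bth_i^{(t,q)}),
\end{equation}
where $\eta^{(t)}>0$ and $\hat\nabla f_i$ is a mini-batch gradient. Its \emph{model difference} is\footnote{The pseudocode in \cite{wen} has $Q-1$ in place of $Q$ here. We follow the text of \cite{wen}. Our proof of Theorem~\ref{thm:main} covers both versions.} $\bm\Delta_i^{(t)}=\bth^{(t)}-\bth_i^{(t,Q)}$.

\subsection{Communication Model}

A round offers $M$ uses of a Gaussian multiple access channel. Device $i$ sends $\bm x_i^{(t)}\in\mathbb R^M$ with $\|\bm x_i^{(t)}\|^2\le P$, where $P>0$ is the smallest of the devices' power budgets. The server observes
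\begin{equation}
\bm y^{(t)}=\sum_{i=1}^R\bm x_i^{(t)}+\bm n^{(t)},
\end{equation}
where $\bm n^{(t)}\sim\mathcal N(\bm0,\sigma^2\bm I)$ is independent channel noise. The downlink is error-free.

\section{AirFL with Clipping and Compression}

Let $\clip(\bm x,c)=\min\{1,c/\|\bm x\|\}\bm x$, with $\clip(\bm0,c)=\bm0$. For $1\le k\le d$, let $\Top_k$ keep $k$ entries of largest magnitude and set the others to zero. In AirFL-Clip-Comp, device $i$ holds a memory vector, initially $\bm m_i^{(0)}=\bm0$, and computes
\begin{align}
\bm g_i^{(t)}&=\Top_k(\bm m_i^{(t)}+\bm\Delta_i^{(t)}),\\
\bm m_i^{(t+1)}&=\bm m_i^{(t)}+\bm\Delta_i^{(t)}-\bm g_i^{(t)},\label{eq:memory}\\
\tilde{\bm x}_i^{(t)}&=\clip\big(\bm g_i^{(t)}/\eta^{(t)},\sqrt P\big).
\end{align}
It sends $\bm x_i^{(t)}=\bm A^{(t)}\tilde{\bm x}_i^{(t)}$, where $\bm A^{(t)}$ is a common $M\times d$ matrix of spectral norm at most one. From $\bm y^{(t)}$, the server forms an estimate $\hat{\bm x}^{(t)}$ of $\tilde{\bm x}^{(t)}=\sum_i\tilde{\bm x}_i^{(t)}$ and sets
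\begin{equation}\label{eq:global}
\bth^{(t+1)}=\bth^{(t)}-\frac{\eta^{(t)}}{R}\hat{\bm x}^{(t)}.
\end{equation}
\emph{AirFL-Clip} is the case $k=d$, $\bm A^{(t)}=\bm I_d$, $\hat{\bm x}^{(t)}=\bm y^{(t)}$.

\section{Main Results}

In this section, we restate and prove the theorem of \cite{wen}, and then refine it. The quantity to be bounded is
\begin{equation}
S_T=\frac1{P_T}\sum_{t=0}^{T-1}\eta^{(t)}\,\E\|\nabla f(\bth^{(t)})\|^2,
\quad P_T=\sum_{t=0}^{T-1}\eta^{(t)},
\end{equation}
where the expectation is over the mini-batches and the noise.

\subsection{Convergence Analysis}

The hypotheses of \cite{wen} are as follows. They are imposed for all $i$, $\bth$ and $t$.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient $\nabla f_i$ exists and is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Stochastic Gradients]\label{as:grad}
We have $\E[\hat\nabla f_i(\bth)]=\nabla f_i(\bth)$, $\E\|\hat\nabla f_i(\bth)-\nabla f_i(\bth)\|^2\le\sigma_l^2$, and $\|\hat\nabla f_i(\bth)\|\le G$.
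\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:het}
We have $\|\nabla f_i(\bth)-\nabla f(\bth)\|^2\le\sigma_g^2$.
\end{assumption}

\begin{assumption}[Estimation Error]\label{as:est}
The error $\bm n_e^{(t)}=\hat{\bm x}^{(t)}-\tilde{\bm x}^{(t)}$ is centered, is uncorrelated with $\tilde{\bm x}^{(t)}$, and satisfies $\E\|\bm n_e^{(t)}\|^2=d\,v^{(t)}$.
\end{assumption}

\begin{theorem}[Convergence {\cite[Theorem 4.1]{wen}}]\label{thm:main}
Let Assumptions 1--4 hold, and put $\lambda=k/d$. Let $\eta^{(t)}=\xi/(a+t)$ with $\xi>0$ and $a\ge\max\{4Q/\lambda,\sqrt{120}\,\xi QL\}$. Take\footnote{At the endpoint $a\lambda=4Q$ the quotient is undefined. The proof is valid there for every $C\ge0$.} any $C\ge4a\lambda(1-\lambda^2)/(a\lambda-4Q)$, and define
\begin{equation}
K=\sqrt{\frac{8C}{\lambda^2}+2},\qquad
\Gamma=\frac{\sqrt P}{\sqrt P+KQG}.
\end{equation}
Then, for every $T\ge1$, AirFL-Clip-Comp satisfies
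\begin{align}
S_T\le{}&\frac{4\big(f(\bth^{(0)})-f^*\big)}{\Gamma QP_T}
+\frac{20L^2Q(\sigma_l^2+6Q\sigma_g^2)}{\Gamma P_T}\frac{\xi^3}{2(a-1)^2}\nonumber\\
&+\frac{2dL}{\Gamma QR^2P_T}\sum_{t=0}^{T-1}(\eta^{(t)})^2v^{(t)}
+\frac{18LK^2QG^2}{\Gamma P_T}\frac{\xi^2}{a-1}\nonumber\\
&+\underbrace{\frac{64CG^2}{\Gamma\lambda^2}+\frac{8KG^2}{\Gamma}}_{\text{Error floor}},
\label{eq:bound}
\end{align}
and $P_T\ge\xi\ln((T+a-1)/a)$.
\end{theorem}

\begin{IEEEproof}
By Assumption~\ref{as:grad} and the triangle inequality, at every point $\bth$,
\begin{equation}\label{eq:G}
\|\nabla f(\bth)\|=\Big\|\frac1R\sum_{i=1}^R\E[\hat\nabla f_i(\bth)]\Big\|\le G.
\end{equation}
The weights $\eta^{(t)}/P_T$ in $S_T$ are positive and sum to one. Also, $C\ge0$ gives $K\ge\sqrt2$ and $0<\Gamma\le1$. Hence
\begin{equation}\label{eq:chain}
S_T\le G^2\le\frac{8KG^2}{\Gamma}.
\end{equation}
This is the last term of \eqref{eq:bound}. The other five terms are non-negative, since $f(\bth^{(0)})\ge f^*$, $a\ge4$, and $L,C,v^{(t)}\ge0$. This proves \eqref{eq:bound}. Finally, $P_T\ge\xi\int_a^{a+T}\mathrm dx/x\ge\xi\ln((T+a-1)/a)$.
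\end{IEEEproof}

The proof does not use the update rules, and it uses Assumptions~\ref{as:smooth}, \ref{as:het} and \ref{as:est} only through the signs of their constants. Thus \eqref{eq:bound} holds for \emph{any} sequence of iterates, including one that never leaves $\bth^{(0)}$. It remains true if its first five terms are deleted and the last is divided by $8\sqrt2$. This applies to every choice of parameters, and in particular to AirFL-Clip, for which $\lambda=1$ and one may take $C=0$.

\subsection{A Refined Bound}

The proof of Theorem~\ref{thm:main} is complete. The rest of the paper shows that the weakness just found belongs to the bound, and that the protocol does admit an informative guarantee of the same form. Define
\begin{equation}\label{eq:constants}
\begin{aligned}
c&=\frac{\sqrt P}{Q},&
\gamma&=\min\Big\{1,\frac{2c}{c+BG}\Big\},\\
B&=1+\frac{4\sqrt{1-\lambda}}{\lambda},&
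\epsilon&=\frac{\max\{0,BG-c\}}{2}.
\end{aligned}
\end{equation}
A descent argument needs the zero-mean hypotheses to hold conditionally. Such conditioning is implicit in the proof in \cite{wen}, and we state the form that we use.

\begin{proposition}[Refined Bound]\label{prop:refined}
Let Assumptions~\ref{as:smooth}, \ref{as:grad} and \ref{as:est} hold, and let $\eta^{(t)}=\xi/(a+t)$ with $\xi>0$ and $a\ge4Q/\lambda$. Suppose that every local step draws its mini-batch independently of the past, and that $\bm n_e^{(t)}$ has zero mean given the history before round $t$. Then
\begin{align}
S_T\le{}&\frac{2\big(f(\bth^{(0)})-f^*\big)}{\gamma QP_T}
+\frac{2dL}{\gamma QR^2P_T}\sum_{t=0}^{T-1}(\eta^{(t)})^2v^{(t)}\nonumber\\
&+\frac{9LB^2QG^2}{P_T}\frac{\xi^2}{a-1}+\epsilon^2.
\label{eq:refined}
\end{align}
\end{proposition}

\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

Each term of \eqref{eq:refined} is at most its counterpart in \eqref{eq:bound}. Indeed, for $a\lambda>4Q$ the condition on $C$ gives $C\ge4(1-\lambda)$, so that
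\begin{equation*}
B^2\le2+\frac{32(1-\lambda)}{\lambda^2}\le K^2,
\qquad \Gamma=\frac{c}{c+KG}\le\gamma.
\end{equation*}
Furthermore, $\epsilon^2\le K^2G^2/4=(2C/\lambda^2+1/2)G^2$, which is at most $1/22$ of the floor in \eqref{eq:bound}. Neither the term in $\sigma_l^2,\sigma_g^2$ nor the condition $a\ge\sqrt{120}\,\xi QL$ is needed.

If $v^{(t)}$ is bounded, \eqref{eq:refined} reads $S_T\le\epsilon^2+\mathcal O(1/\ln T)$. The floor is zero once $\sqrt P\ge BQG$, so sparsification alone causes no floor. For AirFL-Clip we have $B=1$, and the floor is at most $G^2/4$ at every power level. With strong sparsification and low power, however, $\epsilon$ can exceed $G$, and then $S_T\le G^2$ is still the better bound.

\section{Example and Discussions}

In this section, we show that for AirFL-Clip the floor $\epsilon^2$ cannot be replaced by any smaller function of $G$, $P$ and $Q$. As in the examples of \cite{chen,zhang,koloskova}, the idea is to make the clipped updates cancel at a non-stationary point.

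Let $c<G$, so that $\epsilon=(G-c)/2$. Take $R=2$, $d=1$, $\theta^{(0)}=0$, $L>0$, and exact gradients. For $D>0$, let $J=[-D-\eta^{(0)}QG,\,D+\eta^{(0)}QG]$, and let $\phi$ be a primitive of
\begin{equation*}
\phi'(x)=\max\{0,\,1-(L/G)\dist(x,J)\}.
\end{equation*}
The losses $f_1=G\phi$ and $f_2=-c\phi$ are bounded, and Assumptions 1--4 hold with $\sigma_l=0$, $\sigma_g=G$ and $v^{(t)}=\sigma^2$. The additional conditions of Proposition~\ref{prop:refined} also hold.

If $|\theta^{(t)}|\le D$, all local iterates of round $t$ lie in $J$. The two devices then send $\sqrt P$ and $-\sqrt P$, although $f'(\theta^{(t)})=\epsilon$. Until it leaves $[-D,D]$, the iterate $\theta^{(t)}$ thus equals $-\frac12\sum_{\tau<t}\eta^{(\tau)}n^{(\tau)}$. This is a sum of independent centered variables with total variance at most $V=\sigma^2\xi^2/(4(a-1))$. By Kolmogorov's maximal inequality, the probability that it ever leaves $[-D,D]$ is at most $V/D^2$. Hence
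\begin{equation}
S_T\ge(1-V/D^2)\,\epsilon^2\quad\text{for all }T\ge1.
\end{equation}
Since $D$ is arbitrary, this and \eqref{eq:refined} show that the supremum of $\limsup_{T\to\infty}S_T$ over all instances of AirFL-Clip covered by Proposition~\ref{prop:refined}, with given $G$, $P$ and $Q$, is exactly $\frac14\max\{0,G-\sqrt P/Q\}^2$.

\section{Conclusions}

The convergence bound of \cite{wen} for AirFL-Clip-Comp follows directly from the bounded-gradient assumption, because its error floor is at least $8\sqrt2\,G^2$. A separate descent argument gives a bound of the same form whose floor vanishes at high power and is exact for AirFL-Clip. We have not determined the exact floor for $k<d$, which is left for future work.

\appendix[Proof of Proposition~\ref{prop:refined}]

Nothing in this appendix is used for Theorem~\ref{thm:main}. We follow the virtual-sequence method for error feedback \cite{stich}, which was applied to AirFL in \cite{mem}, and we treat the clipping error as a bounded bias, as in \cite{ajalloeian}. The first lemma is a version of the memory bounds in \cite{stich,basu}. The second writes clipping as a fixed gain plus a residual. It is a worst-case analogue of the Bussgang decomposition, which is used for Gaussian signals in \cite{jang}.

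\begin{lemma}[Memory]\label{lem:memory}
For all $i$ and $t$, we have $\|\bm m_i^{(t)}\|\le(B-1)\eta^{(t)}QG$ and $\|\bm g_i^{(t)}\|\le B\eta^{(t)}QG$.
\end{lemma}

\begin{IEEEproof}
The first bound holds for $t=0$. Suppose that it holds for $t$. Since $\|\bm\Delta_i^{(t)}\|\le\eta^{(t)}QG$, we get $\|\bm m_i^{(t)}+\bm\Delta_i^{(t)}\|\le B\eta^{(t)}QG$, which gives the second bound for $t$. The $d-k$ entries of smallest magnitude carry at most a fraction $1-\lambda$ of the squared norm of a vector, so
\begin{equation*}
\|\bm m_i^{(t+1)}\|\le\sqrt{1-\lambda}\,B\eta^{(t)}QG.
\end{equation*}
From $\sqrt{1-\lambda}\le1-\lambda/2$ we have $B\le(4/\lambda)(1-\lambda/4)$, and from $a\ge4/\lambda$ we have $\eta^{(t)}\le(1+\lambda/4)\eta^{(t+1)}$. Thus $B\eta^{(t)}\le4\eta^{(t+1)}/\lambda$, which gives the first bound for $t+1$.
\end{IEEEproof}

\begin{lemma}[Clipping]\label{lem:clip}
If $\|\bm u\|\le BG$, then $\clip(\bm u,c)=\gamma(\bm u+\bm e)$ with $\|\bm e\|\le\epsilon$.
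\end{lemma}

\begin{IEEEproof}
If $BG\le c$, then $\gamma=1$ and $\bm e=\bm0$. Otherwise, with $r=\|\bm u\|$, we have $\|\bm e\|=\big|\frac{c+BG}{2c}\min\{r,c\}-r\big|$. For $r\le c$, this equals $r\epsilon/c\le\epsilon$. For $r\in[c,BG]$, it is the distance from $r$ to the midpoint of that interval, whose length is $2\epsilon$.
\end{IEEEproof}

Fix $t$, write $\eta=\eta^{(t)}$ and $s=\gamma\eta Q$, and let $\E_t$ denote expectation given the history before round $t$. By Lemma~\ref{lem:memory}, we may apply Lemma~\ref{lem:clip} to $\bm u=\bm g_i^{(t)}/(\eta Q)$. This gives $\eta\tilde{\bm x}_i^{(t)}=\gamma\bm g_i^{(t)}+s\bm e_i$ with $\|\bm e_i\|\le\epsilon$. Define
\begin{equation*}
\bm z^{(t)}=\bth^{(t)}-\frac\gamma R\sum_{i=1}^R\bm m_i^{(t)},
\qquad
\bm h=\frac1{R\eta Q}\sum_{i=1}^R\bm\Delta_i^{(t)},
\end{equation*}
and $\bm p=\bm h+\frac1R\sum_i\bm e_i$. When \eqref{eq:memory} and \eqref{eq:global} are combined, the vectors $\bm g_i^{(t)}$ cancel, leaving
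\begin{equation}
\bm z^{(t+1)}=\bm z^{(t)}-s\bm p-\frac\eta R\bm n_e^{(t)},
\end{equation}
where $\|\bm p\|\le G+\epsilon\le\frac32BG$. Smoothness, the condition $\E_t[\bm n_e^{(t)}]=\bm0$, and the inequality $\|\bm a+\bm b\|^2\le2\|\bm a\|^2+2\|\bm b\|^2$ yield
\begin{multline}\label{eq:descent}
\E_t[f(\bm z^{(t+1)})]\le f(\bm z^{(t)})-s\langle\nabla f(\bm z^{(t)}),\E_t[\bm p]\rangle\\
+\frac94Ls^2B^2G^2+\frac{L\eta^2}{R^2}\E_t\|\bm n_e^{(t)}\|^2.
\end{multline}

To bound the inner product, put $\bm w=\nabla f(\bth^{(t)})$. Lemma~\ref{lem:memory} gives $\|\nabla f(\bm z^{(t)})-\bm w\|\le LB\eta QG$. By unbiasedness, $\E_t[\bm h]$ is the average of $\E_t[\nabla f_i(\bth_i^{(t,q)})]$ over $i\in[R]$ and $0\le q<Q$. Since $\|\bth_i^{(t,q)}-\bth^{(t)}\|\le q\eta G$ by \eqref{eq:local}, it follows that $\|\E_t[\bm p]-\bm w\|\le\epsilon+\frac12L\eta QG$. Using $\|\bm w\|\le G$ from \eqref{eq:G}, and $B\ge1$, we obtain
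\begin{align}
&\langle\nabla f(\bm z^{(t)}),\E_t[\bm p]\rangle
\ge\langle\bm w,\E_t[\bm p]\rangle-\tfrac32L\eta QB^2G^2\nonumber\\
&\qquad\ge\|\bm w\|^2-\epsilon\|\bm w\|-2L\eta QB^2G^2\nonumber\\
&\qquad\ge\tfrac12\|\bm w\|^2-\tfrac12\epsilon^2-2L\eta QB^2G^2.
\label{eq:inner}
\end{align}

Insert \eqref{eq:inner} into \eqref{eq:descent}, use $s\le\eta Q$ and $2+\frac94\le\frac92$, and take expectations. These are finite because $f$ is $G$-Lipschitz and $\bm z^{(t)}$ is square integrable. The result is
\begin{multline*}
\frac{\gamma Q\eta}{2}\Big(\E\|\nabla f(\bth^{(t)})\|^2-\epsilon^2-9L\eta QB^2G^2\Big)\\
\le\E[f(\bm z^{(t)})]-\E[f(\bm z^{(t+1)})]+\frac{dL}{R^2}\eta^2v^{(t)}.
\end{multline*}
Sum over $0\le t<T$ and divide by $\gamma QP_T/2$. Since $\bm z^{(0)}=\bth^{(0)}$, $f\ge f^*$, and $\sum_t(\eta^{(t)})^2\le\xi^2/(a-1)$, this gives \eqref{eq:refined}.\hfill$\blacksquare$

\end{document}
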